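# Ad auctions and cascade model: a short proof of the 1/2 bound for fixed orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Farina and Gatti proved that, in the cascade model with constant factorized prominences, the best allocation respecting any fixed order of the ads attains at least half of the optimal social welfare. We derive their theorem from one identity used twice, adapting the threshold argument for prophet inequalities. The proof also shows that one explicit set of ads attains the bound in every order. For arbitrary factorized prominences, we show that the bound can fail with five slots, and that the worst ratio over instances and orders with $K$ slots is $\Theta(1/\log K)$.

## Introduction

In the *cascade model* of sponsored search, a user reads the ads from the top down and may leave after each one (Kempe and Mahdian 2008). The welfare therefore depends both on which ads are shown and on their order. The SORTED-ADS algorithm of Farina and Gatti (2015) fixes the order in advance and optimizes only the selection. If the order ignores the bids, the algorithm is *maximal in its range*, and VCG-like payments make it truthful (Nisan and Ronen 2000).

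Theorem 1 of Farina and Gatti (2015) states that fixing the order loses at most half of the welfare when all factorized prominences equal 1, and hence whenever they are constant. Their proof uses an exchange argument to reduce to a worst order and bounds the tail of the optimal allocation by induction. It then treats three cases, two of them by repeated differentiation and substitution. They leave the bound for arbitrary prominences as a conjecture.

The closest short argument we know is that of Jain and Wilkens (2012, Theorem 6.1), who proved the analogous bound for the revenue from a list of priced items. It can be adapted to ads. It runs a backward recursion along both the given order and the optimal one, compares their increments through a monotonicity lemma, and splits into two cases at the point where the optimal recursion passes half of its final value.

The idea we use comes from the *prophet inequality* of Krengel and Sucheston (1978). Splitting a reward into a fixed threshold and a surplus is due to Samuel-Cahn (1984), and we set the threshold to half of the benchmark as in Kleinberg and Weinberg (2012). Chawla et al. (2010) used such thresholds to obtain prices that work in every arrival order. The telescoping sum in our proof is standard. For instance, Jiang, Gao, and Cai (2026) use it to analyze a randomized cascade mechanism.

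**Original contributions.** We apply the threshold argument directly to the welfare formula and obtain the full theorem of Farina and Gatti in a few lines. The proof has no worst order, recursion, auxiliary lemma or case analysis, and it invokes no outside result. Its conclusion is also stronger, because the selected ads do not depend on the order. Separately, we determine the worst-case ratio of a single fixed order under arbitrary prominences, up to a constant factor.

## Problem formulation

We follow the notation of Farina and Gatti (2015). An instance consists of:

- $N$ ads and $K\le N$ slots, numbered from the top;
- for each ad $a$, an expected value $\bar v_a\ge 0$ when observed (its quality times its value per click);
- for each ad $a$, a *continuation probability* $c_a\in[0,1]$;
- for each slot $k<K$, a *factorized prominence* $\lambda_k\in[0,1]$.

The *prominence* of slot $s$ is $\Lambda_s=\prod_{k<s}\lambda_k$. An *allocation* is a sequence $\theta=\langle a_1,\dots,a_m\rangle$ of $m\le K$ distinct ads, placed in slots $1,\dots,m$. Excluding gaps costs nothing, since closing a gap never lowers the welfare. We write:

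- $\mathrm{ads}(\theta)=\{a_1,\dots,a_m\}$;
- $C_\theta(a_s)=\prod_{k<s}c_{a_k}$, the product over the ads above $a_s$;
- $P_\theta=\prod_{k\le m}c_{a_k}$, the product over all the ads of $\theta$.

Thus $0\le P_\theta\le C_\theta(a)\le 1$ for every $a\in\mathrm{ads}(\theta)$. The *social welfare* is

$$
\mathrm{SW}(\theta)=\sum_{s=1}^m \Lambda_s\,C_\theta(a_s)\,\bar v_{a_s}.
$$

**Definition 1.** An allocation $\langle a_1,\dots,a_m\rangle$ *respects* a total order $\prec$ on the ads if $a_1\prec\dots\prec a_m$.

**Definition 2.** We denote by $\theta^*$ an allocation of maximum welfare, and by $\theta^*_\prec$ one of maximum welfare among those respecting $\prec$. When $\mathrm{SW}(\theta^*)>0$, the *ratio* of $\prec$ is $r=\mathrm{SW}(\theta^*_\prec)/\mathrm{SW}(\theta^*)$.

Given $\prec$, the SORTED-ADS algorithm computes $\theta^*_\prec$.

## Approximation ratio of SORTED-ADS

### Constant factorized prominences

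**Theorem 1.** *Let $\lambda_k=1$ for all $k<K$. For every allocation $\sigma$ there is a set $S\subseteq\mathrm{ads}(\sigma)$ such that every allocation $\theta$ with $\mathrm{ads}(\theta)=S$ satisfies $\mathrm{SW}(\theta)\ge\frac12\mathrm{SW}(\sigma)$. In particular, for every total order $\prec$,*

$$
\mathrm{SW}(\theta^*_\prec)\ge\tfrac12\,\mathrm{SW}(\theta^*).
$$

*Proof.* Put

$$
t=\tfrac12\mathrm{SW}(\sigma),\qquad g_a=\bar v_a-(1-c_a)\,t,\qquad S=\{a\in\mathrm{ads}(\sigma): g_a\ge0\}.
$$

For any allocation $\theta$, the sum $\sum_{a\in\mathrm{ads}(\theta)}C_\theta(a)(1-c_a)$ telescopes to $1-P_\theta$. Hence

$$
\mathrm{SW}(\theta)-t=\sum_{a\in\mathrm{ads}(\theta)}C_\theta(a)\,g_a-t\,P_\theta. \tag{1}
$$

For $\theta=\sigma$, the left side of (1) equals $t$. The right side is at most $\sum_{a\in S}g_a$, because $0\le C_\sigma(a)\le1$ and $tP_\sigma\ge0$. Thus $\sum_{a\in S}g_a\ge t$.

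For any $\theta$ with $\mathrm{ads}(\theta)=S$, each term of the sum in (1) has $g_a\ge0$ and $C_\theta(a)\ge P_\theta$. Thus

$$
\mathrm{SW}(\theta)-t\ \ge\ P_\theta\Big(\sum_{a\in S}g_a-t\Big)\ \ge\ 0.
$$

For the last claim, take $\sigma=\theta^*$ and list $S$ in the order $\prec$. ∎

As Farina and Gatti observe, any constant $\lambda_k=\lambda$ reduces to this case. Replacing each $c_a$ by $\lambda c_a$ and each $\lambda_k$ by 1 preserves the welfare of every allocation. The set $S$ appears only in the analysis, so the algorithm and its incentive properties are unchanged.

The constant $1/2$ in Theorem 1 is best possible. Take $N=K=2$, $\lambda_1=1$, $\bar v_1=\bar v_2=1$, $c_1=1$, $c_2=0$ and $2\prec1$. Then $\langle1,2\rangle$ has welfare 2, while $\langle1\rangle$, $\langle2\rangle$ and $\langle2,1\rangle$ each have welfare 1.

### Arbitrary factorized prominences

The next three lemmas describe what happens when the $\lambda_k$ may differ. They play no part in the proof of Theorem 1.

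**Lemma 1.** *Every instance with $\mathrm{SW}(\theta^*)>0$ and every order satisfy $r\ge 1/(2+2\lfloor\log_2K\rfloor)$.*

**Lemma 2.** *For every $K$, some instance with $K$ slots and some order satisfy $r\le\pi/H_K$, where $H_K=\sum_{s=1}^K1/s$.*

**Lemma 3.** *Some instance with $N=K=5$ and some order satisfy $r<1/2$.*

The proofs are in the Appendix. By Lemmas 1 and 2, the worst-case ratio is $\Theta(1/\log K)$. Hence the conjecture of Farina and Gatti, read as a guarantee for every order, fails even if $1/2$ is replaced by a smaller positive constant. Both examples use one unfavorable order. They do not bound the performance of the best of many random orders, which is what Farina and Gatti test experimentally.

## Conclusions and future work

With constant factorized prominences, the $1/2$ bound follows from a single threshold. After absorbing $\lambda$ into the continuation probabilities, keep the ads of $\theta^*$ with $\bar v_a\ge(1-c_a)\,\mathrm{SW}(\theta^*)/2$ and show them in any order. With arbitrary factorized prominences, the worst order loses a logarithmic factor. A natural next question is whether a uniformly random order gives a constant ratio in expectation in that setting.

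## Appendix

### Arbitrary factorized prominences

*Proof of Lemma 1.* Let $\mathrm{SW}_1$ denote the welfare computed with every $\lambda_k$ replaced by 1. Cut $\theta^*$ into $1+\lfloor\log_2K\rfloor$ possibly empty blocks, one for each power of two $n\le K$. Block $n$ is the sequence $\sigma_n$ of ads that $\theta^*$ places in slots $n,\dots,\min\{2n-1,K\}$.

These slots have prominence at most $\Lambda_n$, and the ads above them have continuation probabilities at most 1. So the block contributes at most $\Lambda_n\mathrm{SW}_1(\sigma_n)$ to $\mathrm{SW}(\theta^*)$.

Theorem 1 applied to $\sigma_n$ gives an allocation $\theta$ that respects $\prec$, has at most $n$ ads, and satisfies $\mathrm{SW}_1(\sigma_n)\le2\,\mathrm{SW}_1(\theta)$. Every slot used by $\theta$ has prominence at least $\Lambda_n$, so

$$
\Lambda_n\mathrm{SW}_1(\sigma_n)\le2\Lambda_n\mathrm{SW}_1(\theta)\le2\,\mathrm{SW}(\theta)\le2\,\mathrm{SW}(\theta^*_\prec).
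$$

Summing over the blocks gives the claim. ∎

*Proof of Lemma 2.* Take $N=K$ and:

- $\bar v_a=1/\sqrt a$ and $c_a=1$ for every ad $a$;
- $\lambda_k=\sqrt{k/(k+1)}$, so that $\Lambda_s=1/\sqrt s$;
- the order $K\prec\dots\prec1$.

The allocation $\langle1,\dots,K\rangle$ has welfare $H_K$. If a nonempty allocation $\theta=\langle a_1,\dots,a_m\rangle$ respects $\prec$, its indices decrease, so $a_s\ge m+1-s$. Therefore

$$
\mathrm{SW}(\theta)\le\sum_{s=1}^m\frac1{\sqrt{s(m+1-s)}}\le\int_0^m\frac{dx}{\sqrt{x(m-x)}}=\pi.
$$

The second inequality holds because $x(m-x)\le s(m+1-s)$ for $x\in(s-1,s)$. ∎

*Proof of Lemma 3.* Take:

- $(\bar v_1,\dots,\bar v_5)=(1,\ 0.1,\ 0.04,\ 0.007,\ 1)$;
- $(c_1,\dots,c_5)=(1,1,1,1,0)$;
- $(\lambda_1,\dots,\lambda_4)=(9/10,\ 29/30,\ 1,\ 1)$, so that $(\Lambda_1,\dots,\Lambda_5)=(1,\ 0.9,\ 0.87,\ 0.87,\ 0.87)$;
- the order $5\prec4\prec3\prec2\prec1$.

Let $\theta=\langle a_1,\dots,a_m\rangle$ be a nonempty allocation respecting $\prec$. If it contains ad 5, that ad comes first, and $\mathrm{SW}(\theta)=1$ because $c_5=0$.

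Otherwise $m+1-s\le a_s\le4$ for every $s$. Since $\bar v_1\ge\dots\ge\bar v_4$, we get $\mathrm{SW}(\theta)\le\mathrm{SW}(\langle m,\dots,1\rangle)$. For $m=1,2,3,4$, these upper bounds are

$$
1,\qquad 0.1+0.9,\qquad 0.04+0.09+0.87,\qquad 0.007+0.036+0.087+0.87,
$$

and each equals 1. On the other hand,

$$
\mathrm{SW}(\langle1,2,3,4,5\rangle)=1+0.09+0.87\,(0.04+0.007+1)=2.00089>2.
$$

Hence $r<1/2$. ∎
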